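# Hardness of reconstructing a three-dimensional structure from its exact distance list

Claude

*Autonomous unpublished manuscript*

Recovering atomic positions from the unassigned list of their pairwise distances is a basic inverse problem of materials science, and on a lattice it is a system of binary quadratic equations. We study its worst-case complexity in three dimensions when the list is complete and exact and consists of polynomially bounded integer squared distances. We prove that a randomized polynomial-time reconstruction algorithm exists if and only if NP = RP. We also show that, in each fixed dimension $d\geqslant3$, deciding whether such a list is realizable is NP-complete under reductions with polynomial advice, and is not in coNP unless NP = coNP. The proof builds groups of lattice points that can be switched without changing the list, and fixed point clouds that impose linear equations on the switches. Both exist by counting arguments, and any reconstruction algorithm can be made to find them.

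*Keywords:* unassigned distance geometry; binary quadratic equations; homometric sets; computational complexity.

## 1. Introduction

The subject of this paper is the unassigned distance geometry problem

$$
\begin{aligned}
\text{find}\quad & x_1,\dots,x_n\in\mathbb R^d\\
\text{s.t.}\quad & \{\|x_i-x_j\|^2:\ i<j\}=\mathcal D\quad\text{as multisets},
\end{aligned}\tag{1.1}
$$

where the *list* $\mathcal D$ consists of $n(n-1)/2$ positive integers. We write these integers in unary, which only strengthens a hardness result. A solution may be reported as its matrix of squared distances. This matrix can be checked in polynomial time by testing the semidefiniteness and rank of the associated Gram matrix (Schoenberg, 1935).

For $d=3$, problem (1.1) is the noiseless form of determining a nanostructure from its pair distribution function (Billinge & Levin, 2007). If the points occupy sites of a periodic lattice cell, it becomes

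$$
x^{\mathrm T}A_\nu x=b_\nu\ \text{ for all }\nu,\qquad x_i^2-x_i=0\ \text{ for all sites }i,\tag{1.2}
$$

where the 0–1 matrix $A_\nu$ marks the pairs of sites at squared distance $\nu$. Gu *et al.* (2021, Section 4.2) applied a positive semidefinite penalty method to small planar systems of this kind. It solved most of them, while semidefinite relaxation solved almost none. General binary quadratic equations are NP-hard, but this does not settle the complexity of (1.2), whose matrices are dictated by the lattice. Only the counts $b_\nu$ are free.

### 1.1 *Related works*

Assigned distance geometry with missing distances is NP-hard (Saxe, 1979), whereas a complete assigned list is easy to realize. The complexity of (1.1) has been studied since Skiena *et al.* (1990); see also Lemke *et al.* (2003). Their results are quoted as NP-hardness of the unassigned problem with a complete list (Liberti & Lavor, 2024). To our knowledge, however, they require either error bars on the distances or a dimension that grows with the input.

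Several results suggest that exact data in a fixed dimension might be tractable. For integer points on a line, polynomial factorization solves the problem in time polynomial in the largest distance (Lemke & Werman, 1988). Generic configurations are determined by their lists (Boutin & Kemper, 2004), and in a fixed dimension they can be recovered in polynomial time (Duxbury *et al.*, 2016). Further positive results appear in Huang & Dokmanić (2021) and Edidin & Suresh (2026). These results do not cover arbitrary three-dimensional lattice structures, in which distances repeat many times. For such structures, reconstruction from line sums is NP-hard (Gardner *et al.*, 1999), but line sums are linear in the unknown set.

### 1.2 *Our contribution*

We prove that reconstruction in three dimensions is NP-hard under randomized Turing reductions. This holds even when the list is promised to come from a subset of $\mathbb Z^3$ and a solution in any dimension is accepted. For the decision problem in each fixed dimension $d\geqslant3$, we prove NP-hardness under reductions with polynomial advice, and we exclude membership in coNP unless NP = coNP. These statements form Theorem 4.2. They carry over to the three-dimensional system (1.2).

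The difficulty is that a reduction must specify every distance without knowing the solution it encodes. We use the fact that a cube of side $\ell$ has $\ell^3$ lattice sites but only $O(\ell^2)$ distances. This yields many switches that leave the list unchanged. The main step is to constrain the switches by fixed point clouds that are blind to all but a few sites. Counting does not give the constraints we ask for: it gives subspaces whose dimension may be too large by a logarithmic factor. We show that these weaker constraints still express an NP-complete problem.

Several tools are borrowed. The counting of $\{0,\pm1\}$ solutions is that of Siegel's lemma, and our elementary move is the interchange of Ryser (1957). Lemma 3.4 uses dependent random choice (Fox & Sudakov, 2011). Gadgets obtained by counting occur in the hardness proof of Ajtai (1998). Obtaining collisions by inverting a compressing map is standard in cryptography (Impagliazzo & Naor, 1996), and reductions that guess and verify their gadgets go back to Adleman & Manders (1977).

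### 1.3 *Organization*

Section 2 introduces configurations that are determined by their lists up to local signs. Section 3 gives an algorithm that builds the reduction from answers to certain linear queries. In Section 4 we answer these queries with a reconstruction algorithm and prove the main theorem. Section 5 discusses the remaining questions.

## 2. Sign problem

In this section we show that, for suitable lists, (1.1) is equivalent to a quadratic equation in signs.

### 2.1 *Notation*

We identify finite sets with their indicator functions and write $\delta_p$ for the indicator of a point $p$. For finitely supported functions on $\mathbb Z^3$, let

$$\langle f,g\rangle:=\sum_{u,v}f(u)g(v)\,t^{\|u-v\|^2}\in\mathbb Q[t].$$

A list $\mathcal D$ for $n$ points is identified with the polynomial $n+2\sum_{\nu\in\mathcal D}t^\nu$. Thus the list of a set $X$ is $\langle X,X\rangle$.

Let $\Gamma:=\{\operatorname{diag}(1,\pm1,\pm1)\}$ and $\mathcal Q:=\{u\in\mathbb Z^3:u_2>0,\ u_3>0\}$. For functions supported in $\mathcal Q$ define

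$$[f,g]:=\sum_{u,v\in\mathcal Q}\sum_{\gamma\in\Gamma}(\det\gamma)\,f(u)g(v)\,t^{\|u-\gamma v\|^2}.$$

This form is symmetric and bilinear, and its values vanish at $t=1$.

Let $\xi,y:\mathcal Q\to\{0,\pm1\}$ have disjoint supports, contained in the ball of integer radius $R$ about the origin. The set $X(\xi,y)$ consists of

- the two points $\gamma u$ with $\det\gamma=\xi(u)$, for each $u$ with $\xi(u)\ne0$;
- the point $(u_1,u_2,y(u)u_3)$, for each $u$ with $y(u)\neq0$.

We add a set $\mathcal A$ of nine anchors. With $B:=10R$ and $M:=100B$, they are

$$a_j:=M^j(B,1,0)+w_j\quad(1\leqslant j\leqslant6),\qquad a_j:=M^j(B,0,1)+w_j\quad(7\leqslant j\leqslant9),$$

where $w_3,w_6,w_9$ are the unit vectors $e_1,e_2,e_3$ and all other $w_j$ are zero. Each anchor is fixed by a reflection in $\Gamma$.

### 2.2 *Exact reformulation*

**Lemma 2.1** The list of $\mathcal A\cup X(\xi,y)$ equals

$$D_0(|\xi|,y)+[y,\xi]+[\xi,\xi],$$

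where $D_0(|\xi|,y)$ depends only on $R$, $y$ and the support of $\xi$.

*Proof.* Let $\gamma\xi$ denote the image of $\xi$ under $\gamma$, and put

$$\hat\xi:=\sum_\gamma(\det\gamma)\,\gamma\xi,\qquad E:=\mathcal A+X(0,y)+\tfrac12\sum_\gamma\gamma|\xi|.$$

Our set is $E+\hat\xi/2$. A reflection in $\Gamma$ changes the sign of $\hat\xi$, so $\langle f,\hat\xi\rangle=0$ whenever $f$ is invariant under such a reflection. This applies to each anchor and to $\sum_\gamma\gamma|\xi|$. Moreover, $\langle X(0,y),\hat\xi\rangle=[y,\xi]$ and $\langle\hat\xi,\hat\xi\rangle=4[\xi,\xi]$. Take $D_0=\langle E,E\rangle$. □

The anchors exclude every realization that is not of this form.

**Lemma 2.2** Let $\xi\ne0$, and let $\Phi$ be a polynomial of degree at most $4R^2$ with $\Phi(1)=0$. Suppose that $D_0(|\xi|,y)+\Phi$ is the list of a set $X^\star\subset\mathbb R^d$, for some $d$. Then $X^\star$ is congruent to $\mathcal A\cup X(\xi',y)$ for some $\xi'$ with

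$$|\xi'|=|\xi|,\qquad [y,\xi']+[\xi',\xi']=\Phi.\tag{2.1}$$

Such a $\xi'$ can be computed in polynomial time from the distance matrix of $X^\star$.

*Proof.* Put $X:=X(\xi,y)$, $n:=|X|\geqslant2$ and $\mu_j:=BM^j$. Evaluation at $t=1$ gives $|X^\star|=n+9$. The distances exceeding $2R$ in $X^\star$ are the same as those in $\mathcal A\cup X$. They fall into nine levels. Level $j$ consists of the $n+j-1$ distances from $a_j$ to $X\cup\{a_i:i<j\}$, and lies in $[0.9\mu_j,1.1\mu_j]$. We assign level 0 to distances at most $2R$.

We first identify the anchors, starting with $j=9$. Suppose that $n+j$ points remain and that their distances are exactly those of level at most $j$. By the triangle inequality, being at a distance of level less than $j$ is an equivalence relation. Exactly $n+j-1$ pairs are inequivalent, which forces two classes, one of them a singleton. Call this point $b_j$ and remove it. After nine steps we are left with a set $X'$ of $n$ points and diameter at most $2R$.

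The distances from $a_j$ to $X$ are within $R$ of $\|a_j\|$. For $i<j$ we have $a_i^{\mathrm T}a_j\geqslant\mu_i\mu_j$ and $\mu_i\leqslant\|a_i\|\leqslant1.01\mu_i$, so

$$\|a_j\|-\|a_j-a_i\|=\frac{2a_i^{\mathrm T}a_j-\|a_i\|^2}{\|a_j\|+\|a_j-a_i\|}\in[0.9\mu_i,1.1\mu_i].$$

Hence each $\|a_j-a_i\|$ is more than $2R$ away from every other entry of level $j$. The $n\geqslant 2$ distances from $b_j$ to $X'$ are within $2R$ of one another. They are therefore exactly the distances from $a_j$ to $X$.

It follows that $\|b_j-b_i\|=\|a_j-a_{\sigma(i)}\|$ for a permutation $\sigma$ of $\{1,\dots,j-1\}$. The triangle inequality through a point of $X'$ gives

$$\|a_j\|-\|b_j-b_i\|\leqslant R+1.1\mu_i<0.9\mu_{i+1}.$$

Thus $\sigma(i)\leqslant i$ for all $i$, and $\sigma$ is the identity. After an isometry we may assume that $b_j=a_j\in\mathbb R^3\subseteq\mathbb R^d$ for all $j$.

Write $x\in X'$ as $(x_1,x_2,x_3,x_\perp)$. Its squared distances to the anchors are integers, so $2x^{\mathrm T}(a_i-a_j)\in\mathbb Z$. Since

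$$(a_j-a_{j-1})-M(a_{j-1}-a_{j-2})=w_j,\qquad j=3,6,9,$$

we obtain $x_1,x_2,x_3\in\frac12\mathbb Z$. The distance to $a_1$ gives $\|x\|\leqslant3BM$.

There is a bijection $x\mapsto p$ from $X'$ to $X$ that preserves the distance to $a_4$. It satisfies

$$\|x\|^2-\|p\|^2=M^4\cdot2\big(B(x_1-p_1)+(x_2-p_2)\big).$$

The right side is an integer multiple of $M^4$, while the left side has absolute value at most $9B^2M^2<M^4$. Both sides therefore vanish. Then $|x_2-p_2|\leqslant2R<B/2$, which yields

$$x_1=p_1,\qquad x_2=p_2,\qquad x_3^2+\|x_\perp\|^2=p_3^2.$$

The anchor $a_7$ gives a second bijection, with the roles of the second and third coordinates exchanged. In particular $\sum_{X'}x_3^2=\sum_Xp_3^2$, so every $x_\perp$ is zero.

View each $\Gamma$-orbit as a 2 by 2 array. The two bijections show that $X'$ lies in the orbits met by $X$ and has the same row and column sums there. A single point is determined by these sums. A diagonal can only be kept or replaced by the other diagonal. Hence $X'=X(\xi',y)$ with $|\xi'|=|\xi|$, and Lemma 2.1 gives (2.1).

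Finally, the anchors can be read from the distance matrix, and the remaining coordinates follow by solving linear equations. □

## 3. Algorithm

A *Boolean system of size $k$* has at most $k$ variables in $\{0,1\}$ and at most $k$ equations, each of the form

$$z_a+z_b=z_c\qquad\text{or}\qquad z_a=1.\tag{3.1}$$

Its solvability is NP-complete. Indeed, a one-in-three clause $z_a+z_b+z_c=1$ (Schaefer, 1978) can be written as $z_a+z_b=z'$, $z'+z_c=z''$, $z''=1$.

We shall convert such systems into lists with the help of queries. A *query* is a pair of matrices $(A,A')$ with the same number $n$ of columns, where $A$ is integral and written in unary and $A'$ is rational. An *answer* is either the word 'none' or a vector

$$y\in\{0,\pm1\}^n,\qquad Ay=0,\qquad A'y\neq0.\tag{3.2}$$

Let $H$ denote Shannon entropy in bits. We call the answer 'none' *justified* if $H(A'x\mid Ax)<3$ for uniformly random $x\in\{0,1\}^n$. If (3.2) has no solution then $Ax$ determines $A'x$. Thus every query admits either a vector answer or a justified 'none'.

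Throughout this section $k$ is sufficiently large and $\ell:=k^{21}$. All implied constants are absolute.

### 3.1 *Sites and pools*

We begin with a count of distances.

**Lemma 3.1** Let $w,L,Z\geqslant2$ be integers with $\log Z\leqslant L\leqslant Z$ and $Z\log w\leqslant w^2$. Then $\|v\|^2$ takes at least $cLZ$ values on

$$V:=\{v\in\mathbb Z^3:\ 0\leqslant v_1,v_2<w,\ Z\leqslant v_3<Z+L\},$$

where $c>0$ is an absolute constant.

*Proof.* We count the pairs $v,v'\in V$ of equal norm. With $a=v-v'$ and $b=v+v'$, the condition is $a^{\mathrm T}b=0$. It implies $|a_3|\leqslant2w^2/Z$. If $a_1=a_2=0$ then $a=0$, which gives $w^2L$ pairs.

Otherwise write $(a_1,a_2)=ga'$, where $a'$ is primitive and $s:=\|a'\|_\infty\leqslant w/g$. Then $g$ divides $a_3b_3$. Given $a$ and $b_3$, there are at most $1+2w/s\leqslant3w/s$ choices of $(b_1,b_2)$. For each $s$ there are at most $8s$ vectors $a'$. The number of these pairs is thus at most

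$$24w^2\sum_{a_3,b_3}\ \sum_{g\leqslant w,\ g\mid a_3b_3}\frac1g .$$

The terms with $a_3=0$ contribute $O(L\log w)$ to the double sum. For $a_3\ne0$ the inner sum is at most $\sigma(a_3)\sigma(b_3)$, where $\sigma(a):=\sum_{g\mid a}1/g$. We have

$$\sum_{a_3\neq0}\sigma(a_3)=O(w^2/Z),\qquad \sum_{b_3}\sigma(b_3)\leqslant\sum_{g\leqslant4Z}\frac1g\Big(\frac{2L}g+1\Big)=O(L).$$

So there are $O(w^4L/Z)$ pairs in total. Since $|V|=w^2L$, the Cauchy–Schwarz inequality gives the result. □

Now set

$$w:=\ell^5,\qquad q:=4\ell^2+1,\qquad L:=4wq\ell,\qquad Z_i:=10L(\ell+i)\quad(1\leqslant i\leqslant\ell).$$

The *sites* are the $\ell^3$ points of $\mathcal S:=2wq^2\{1,\dots,\ell\}^3$. They have norm at most $qL$ and will carry the unknown signs $\xi$. The fixed part $y$ will be drawn from the following *pools*.

**Lemma 3.2** In time polynomial in $\ell$ one can construct integers $m\geqslant24$ and $1\leqslant\Delta=O(\log\ell)$, and sets $\Omega_1,\dots,\Omega_\ell\subset\mathcal Q$ of size $\ell^3m$, with the following properties.

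1. For $u\in\Omega_i$, $p\in\mathcal S$ and $\gamma\in\Gamma$, we have $q(Z_i-2L)\leqslant\|u-\gamma p\|\leqslant q(Z_i+4L)$.
2. A function $x$ on $\Omega_i$ is determined by $([x,\delta_p])_{p\in\mathcal S}$.
3. If $x\in\{0,1\}^{\Omega_i}$ is random and $f\in\{0,1\}^{\mathcal S}$ is fixed, then $H([x,f])\leqslant\Delta m/8$.

*Proof.* Put $\alpha:=4\ell^2-1$ and $\beta:=4\ell$. The vectors

$$(q,0,0),\qquad(0,\alpha,-\beta),\qquad(0,\beta,\alpha)$$

are orthogonal and have length $q$. They generate a lattice $\Lambda$ with $q^2\mathbb Z^3\subset\Lambda\subset\mathbb Z^3$. Order $\Lambda$ lexicographically by the coordinates in this basis, comparing the third coordinate first.

The site $p=2wq^2\bar p$ has $\Lambda$-coordinates

$$2w\,(q\bar p_1,\ \alpha\bar p_2-\beta\bar p_3,\ \beta\bar p_2+\alpha\bar p_3).$$

Since $\gcd(\alpha,\beta)=1$ and $\beta>\ell$, distinct sites differ by at least $2w$ in one of the first two $\Lambda$-coordinates. Also $\gamma p<p$ for every $\gamma\in\Gamma$ other than the identity.

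We have $Z_i=O(\ell^9)$, so Lemma 3.1 applies to $(w,L,Z_i)$. For each $i$, choose a set $\Theta_i$ of $m$ values given by that lemma, where $m$ is independent of $i$ and of order $\ell L^2$. For $\nu\in\Theta_i$, let $v_\nu$ be the largest point of $\Lambda$ with $\|v_\nu\|^2=q^2\nu$.

The $\Lambda$-coordinates of $v_\nu$ are non-negative. The third is at least that of any point of $V$ with squared norm $\nu$. Hence it is at least $Z_i$, and the first two are less than $2w$. It follows that

$$\Omega_i:=\{p+v_\nu:\ p\in\mathcal S,\ \nu\in\Theta_i\}$$

consists of $\ell^3m$ distinct points. They lie in $\mathcal Q$ because $\alpha>\beta$ and $Z_i>2w$. Property 1 follows from $qZ_i\leqslant\|v_\nu\|\leqslant q(Z_i+2L)$.

Consider the coefficient of $t^{q^2\nu}$ in $[x,\delta_p]$. If $u\in\Omega_i$ and $\|u-\gamma p\|^2=q^2\nu$, then

$$u\leqslant\gamma p+v_\nu\leqslant p+v_\nu,$$

and the second inequality is strict unless $\gamma$ is the identity. So this coefficient is $x(p+v_\nu)$ plus a combination of values of $x$ at smaller points. This triangular system proves property 2.

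By property 1, the polynomial $[x,f]$ involves only exponents $q^2\nu$ with $\nu$ an integer in a fixed interval of length $O(\ell L^2)=O(m)$. Its coefficients are integers of absolute value at most $4|\Omega_i||\mathcal S|=\ell^{O(1)}$. This proves property 3. □

The intervals in property 1 are pairwise disjoint and lie above $2qL$. In particular, the pools are disjoint from each other and from $\mathcal S$.

### 3.2 *Linear constraints*

We maintain a set $I\subseteq\mathcal S$ of retained sites. Given $J\subseteq I$, we look for functions $y$ on the pools, called *probes*, with $[y,\delta_p]=0$ for all $p\in I\setminus J$. Each pool supplies at most one probe.

**Algorithm 3.1** Construction of a linear constraint

**Step 0:** given $J\subseteq I$ and $u_1,\dots,u_r\in\{0,1\}^J$, where $r\geqslant0$, set $N:=\mathbb Q^J$.

**Step 1:** if $\dim N\leqslant\Delta r$, return $N$ and the probes found.

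**Step 2:** for each unused pool $\Omega_i$, ask the query whose linear maps, on functions $x$ on $\Omega_i$, are

$$Ax=\Big(([x,\delta_p])_{p\in I\setminus J},\ ([x,u_j])_{j\leqslant r}\Big),\qquad A'x=([x,v])_{v\text{ in a basis of }N}.$$

If some answer is a vector, take one such $y$ as a probe, mark its pool as used, set $N:=\{v\in N:[y,v]=0\}$ and go to Step 1.

**Step 3:** choose $J'\subseteq J$ such that the restriction map $N\to\mathbb Q^{J'}$ is bijective. *Reject* $J'$ and stop.

Each probe lowers $\dim N$, so at most $|J|$ pools are used. If the algorithm returns $N$, then $N$ is the common kernel in $\mathbb Q^J$ of its probes, and

$$u_1,\dots,u_r\in N,\qquad\dim N\leqslant\Delta r.\tag{3.3}$$

To control rejections, let $x_i$ be uniform in $\{0,1\}^{\Omega_i}$ and define

$$h(I):=\frac1{\ell m}\sum_{i=1}^{\ell}H\big(([x_i,\delta_p])_{p\in I}\big).$$

Lemma 3.2 gives

$$h(\mathcal S)=\ell^3,\qquad h(I)\leqslant\Delta|I|/8.\tag{3.4}$$

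**Lemma 3.3** Suppose that Algorithm 3.1 rejects $J'$, that its answers 'none' are justified and that at most $2\ell/\Delta$ pools are marked as used. Then

$$h(I)-h(I\setminus J')\leqslant|J'|/2.$$

*Proof.* We have $|J'|=\dim N>\Delta r$. Let $\eta_i$ be the entropy of $([x_i,\delta_p])_{p\in J'}$ conditional on $([x_i,\delta_p])_{p\in I\setminus J'}$.

Consider an unused pool, with its last query $(A,A')$. For each $p\in J'$ some vector of $N$ restricts to $\delta_p$ on $J'$. Under the conditioning, $A'x_i$ therefore determines $[x_i,\delta_p]$ for all $p\in J'$. Consequently,

$$\eta_i\leqslant\sum_{j=1}^rH([x_i,u_j])+H(A'x_i\mid Ax_i)\leqslant\frac{r\Delta m}8+3\leqslant\frac{|J'|m}4.$$

For a used pool we have $\eta_i\leqslant|J'|\Delta m/8$. Summing over all pools gives $\sum_i\eta_i\leqslant\ell m|J'|/2$. □

### 3.3 *Boolean equations*

Property (3.3) is all that we know about $N$. The next lemma shows that it suffices. Choose a prime $\pi$ such that $T:=(\Delta+1)\pi$ lies in $[k^7/2,k^7]$, and consider a set of $T$ *terminals*.

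**Lemma 3.4** Suppose that a procedure, called on a set $J$ of terminals and vectors $u_1,\dots,u_r\in\{0,1\}^J$, returns a subspace $N\subseteq\mathbb Q^J$ satisfying (3.3). There is a polynomial-time algorithm that makes calls with $\sum|J|\leqslant3T^2$ and achieves the following. After these calls, any Boolean system of size $k$ can be converted in polynomial time into conditions

$$z|_J-z^0\in N,\qquad z^0\in\{0,1\}^J,\tag{3.5}$$

at most one for each call, that have a common solution $z\in\{0,1\}^T$ if and only if the system is solvable.

*Proof.* *Constants.* Call the procedure on each singleton with $r=0$. It returns $N=\{0\}$, so we can fix any terminal to 0 or to 1.

*Some equalities.* Label the terminals by $\{0,\dots,\Delta\}\times\mathbb F_\pi$. The $\pi^2$ *blocks*

$$\{(i,a+bi):0\leqslant i\leqslant\Delta\},\qquad a,b\in\mathbb F_\pi,$$

meet pairwise in at most one terminal. Call the procedure on each block $J$ with the single vector $\mathbf 1_J$.

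Partition $J$ into minimal nonempty sets whose indicators lie in $N$. This is possible because $\mathbf 1_J\in N$ and $N$ is closed under subtraction. It takes polynomial time because $2^{\Delta+1}=\ell^{O(1)}$. The indicators of the parts are linearly independent, so there are at most $\Delta$ parts. Hence some part $C$ has at least two elements.

To *activate* the block, impose $z|_J\in N$ and fix $z=0$ on $J\setminus C$. By minimality, the 0–1 solutions on $J$ are exactly $0$ and $\mathbf 1_C$. Choose two elements of $C$ and join them by an edge. We obtain a graph with $T$ vertices and $\pi^2$ distinct edges, one for each block.

*Prescribed equalities.* Put

$$\rho:=2\Delta+2,\qquad s:=k+k\binom\rho2,\qquad K:=2(\Delta+2)s^2+1.$$

Then $K^3=O(k^6\log^{15}k)\leqslant T$. Choose three vertices independently and uniformly, and let $U_0$ be their common neighbourhood. The average degree is $2T/(\Delta+1)^2$, so convexity gives

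$$\mathbb E|U_0|\geqslant8T/(\Delta+1)^6\geqslant s+1.$$

The expected number of pairs in $U_0$ with fewer than $K$ common neighbours is at most $T^2(K/T)^3\leqslant1$. By trying all triples and deleting one vertex from each such pair, we find a set $U$ of $s$ vertices in which every pair has at least $K$ common neighbours.

Treat the pairs $\{a,b\}\subset U$ in turn. Let $W$ be the union of $U$ and the blocks chosen so far, so that $|W|\leqslant(\Delta+2)s^2$. Choose a common neighbour $c$ such that the block of $ac$ meets $W$ only in $a$, and the block of $bc$ meets $W$ only in $b$. Distinct blocks through a vertex are otherwise disjoint, so at most $2|W|<K$ choices of $c$ are excluded.

The two chosen blocks meet only in $c$. Activating them imposes exactly $z_a=z_b$ on $U$. Different pairs use disjoint sets of terminals outside $U$. We can therefore impose any family of equalities on $U$.

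*Sums.* Split $U$ into $k$ terminals for the variables and $k$ sets of size $\binom\rho2$. Identify each such set $J$ with the edges of the complete graph on $\rho$ vertices. Call the procedure on $J$ with the indicators $u_1,\dots,u_\rho$ of the $\rho$ stars. Since $\dim N\leqslant\Delta\rho<|J|$, some coordinate vector $e_{ij}$ is not in $N$.

To express $z_a+z_b=z_c$, take a fresh set $J$. Equate its edge $ij$ to $z_c$, the other edges at $i$ to $z_a$ and the other edges at $j$ to $z_b$. Fix the remaining edges to zero. Then

$$z|_J=z_au_i+z_bu_j+(z_c-z_a-z_b)e_{ij},$$

which belongs to $N$ exactly when $z_a+z_b=z_c$. Together with the constants, this expresses all equations (3.1). □

### 3.4 *Construction of the list*

It remains to let the terminals change sign without changing $[\xi,\xi]$. We place each terminal in a *switch* $g_a$, and make the switches mutually orthogonal.

**Algorithm 3.2** Construction of a frame

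**Step 0:** given $k$, set $I:=\mathcal S$.

**Step 1:** if $|I|<4\ell^3/\Delta$, abort. Otherwise mark all pools as unused and choose disjoint sets $I_1,\dots,I_T\subset I$ of size $\lfloor|I|/T\rfloor$.

**Step 2:** for $a=1,\dots,T$, ask the query $Ax=([x,g_b])_{b<a}$, $A'x=x$ on functions $x$ on $I_a$. If the answer is 'none', abort. Otherwise call the answer $g_a$, choose a site $p_a$ in its support and normalize its sign so that $g_a(p_a)=1$.

**Step 3:** run the algorithm of Lemma 3.4 on the terminals $p_1,\dots,p_T$, serving its calls by Algorithm 3.1. If a set $J'$ is rejected, discard all switches and probes, set $I:=I\setminus J'$ and go to Step 1.

**Step 4:** return the switches, the probes and the data of Lemma 3.4. We call this output a *frame*.

**Theorem 3.5** Apart from answering its queries, Algorithm 3.2 runs in time polynomial in $k$. It returns a frame if all answers 'none' are justified.

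From any returned frame, whether or not those answers were justified, and any Boolean system of size $k$, one can compute in polynomial time a list $\mathcal D$ with entries at most $k^{O(1)}$ such that:

1. if the system is solvable, then $\mathcal D$ is the list of a subset of $\mathbb Z^3$;
2. if the system is not solvable, then $\mathcal D$ has no realization in any $\mathbb R^d$.

*Proof.* Each rejection removes a site, so there are at most $\ell^3$ restarts. All queries have polynomial size, and the subspaces are kernels of integer matrices of polynomial size. This gives the running time.

Suppose that all answers 'none' are justified. Since $T\leqslant\ell^{1/3}$, at most $3T^2\leqslant2\ell/\Delta$ pools are in use at any time. Lemma 3.3 and (3.4) show that $h(I)\geqslant\ell^3/2$ throughout, and hence $|I|\geqslant4\ell^3/\Delta$. So Step 1 does not abort.

In Step 2, each $[x,g_b]$ involves $O(\ell^2)$ possible exponents and has integer coefficients of absolute value at most $4\ell^6$. Therefore

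$$H(x\mid Ax)\geqslant\lfloor4\ell^{8/3}/\Delta\rfloor-O(\ell^{7/3}\log\ell)\geqslant3,$$

and Step 2 does not abort either.

Now take any returned frame. For $z\in\{0,1\}^T$ put $\xi_z:=\sum_a(2z_a-1)g_a$. The switches have disjoint supports in $I$, and $[g_a,g_b]=0$ for $a\ne b$. Thus neither $|\xi_z|$ nor $[\xi_z,\xi_z]$ depends on $z$.

Convert the system into conditions (3.5), and let $y_1,y_2,\dots$ be the probes of these conditions. For each $y_i$, let $z^{(i)}$ be the vector $z^0$ of its condition, extended by zero. Put $y:=\sum_iy_i$, take $R:=30q\ell L$ and define

$$\mathcal D:=D_0(|\xi_0|,y)+\sum_i[y_i,\xi_{z^{(i)}}]+[\xi_0,\xi_0].\tag{3.6}$$

This is a list with polynomially many, polynomially bounded entries. Indeed, it arises from the list of $\mathcal A\cup X(\xi_0,y)$ by replacing, for each $i$, the distances between $X(0,y_i)$ and $X(\xi_0,0)$ with the equally many distances between $X(0,y_i)$ and $X(\xi_{z^{(i)}},0)$.

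Let $\xi'$ be any function with $|\xi'|=|\xi_0|$, and put $z_a:=(1+\xi'(p_a))/2$. If $y_i$ belongs to a condition on $J$, then $[y_i,\delta_p]=0$ for $p\in I\setminus J$, so

$$[y_i,\xi'-\xi_{z^{(i)}}]=2\sum_{p_a\in J}(z_a-z_a^{(i)})\,[y_i,\delta_{p_a}].\tag{3.7}$$

Each $N$ is the common kernel of its probes. Hence all expressions (3.7) vanish if and only if $z$ satisfies all conditions (3.5).

If the system is solvable, choose such a $z$ and take $\xi'=\xi_z$. By Lemma 2.1, the list of $\mathcal A\cup X(\xi_z,y)$ is $\mathcal D$.

Conversely, suppose that $\mathcal D$ has a realization. Lemma 2.2 gives $\xi'$ with $|\xi'|=|\xi_0|$ and

$$\sum_i[y_i,\xi'-\xi_{z^{(i)}}]+\big([\xi',\xi']-[\xi_0,\xi_0]\big)=0.$$

The probes come from different pools. By property 1 of Lemma 3.2, the terms of the sum and the last bracket involve pairwise disjoint sets of exponents. So each expression (3.7) vanishes, and the system is solvable. □

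## 4. Hardness of reconstruction

By a *reconstruction algorithm* we mean a randomized algorithm with the following property. Given the list of a finite subset of $\mathbb Z^3$, it runs in time polynomial in the number of points and the largest entry. With probability at least $1/2$ it outputs the squared-distance matrix of some Euclidean point set, in any dimension, with that list. Outputs can be checked, so repetition makes the failure probability exponentially small.

Such an algorithm can answer the queries of Section 3.

**Lemma 4.1** Suppose that a reconstruction algorithm exists. Then any query can be answered in randomized time polynomial in its size and $\log(1/\epsilon)$, so that an unjustified 'none' has probability at most $\epsilon$.

*Proof.* Let $(A,A')$ have $n$ columns. We encode $x\in\{0,1\}^n$ by a vector $\zeta(x)$ with coordinates

$$\zeta_0=1,\qquad\zeta_j=2x_j-1\quad(1\leqslant j\leqslant n),\qquad\zeta_{r,\beta}=\begin{cases}1&\text{if }(Ax)_r=\beta,\\0&\text{otherwise.}\end{cases}$$

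Here $r$ runs over the rows of $A$, and $\beta$ over the integers with $|\beta|\leqslant\sum_j|A_{rj}|$. The number $\kappa$ of coordinates is polynomial in the size of the query. For every $r$,

$$\sum_\beta\zeta_{r,\beta}=\zeta_0,\qquad\sum_jA_{rj}(\zeta_j+\zeta_0)=2\sum_\beta\beta\,\zeta_{r,\beta}.\tag{4.1}$$

Any $\{0,\pm1\}$ solution of (4.1) with the same support as $\zeta(x)$ equals $\pm\zeta(x')$ for some $x'$ with $Ax'=Ax$.

Renumber the coordinates $1,\dots,\kappa$, and put $s_j:=\kappa^2j+j^2$ and $S:=2\kappa^3$. The positive differences $s_j-s_i$ are less than $S$. They are distinct, because each determines $j-i$ and $j^2-i^2$.

Let $G:=C\kappa^7$ for a large absolute integer $C$. For each $c\in\{1,\dots,G\}^3$ choose an independent uniform $x^c\in\{0,1\}^n$, and set

$$\xi(3Sc+s_je_1):=\zeta_j(x^c),$$

with $\xi=0$ elsewhere. Take $R:=7SG$. Run the reconstruction algorithm on the list of $\mathcal A\cup X(\xi,0)$, with failure probability reduced to $1/(2n)$. If it succeeds, Lemma 2.2 gives $\xi'$ with $|\xi'|=|\xi|$ and $[\xi',\xi']=[\xi,\xi]$. Let $\tilde\zeta^c$ be the vector carried by $\xi'$ at $c$.

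In the sum defining $[\xi,\xi]$, a distance less than $S$ occurs only for points with the same $c$ and with $\gamma$ the identity. For $i\neq j$, the coefficient of $t^{(s_i-s_j)^2}$ is therefore $2\sum_c\zeta_i(x^c)\zeta_j(x^c)$. The supports of $\xi$ and $\xi'$ also agree, so

$$\sum_c\tilde\zeta^c(\tilde\zeta^c)^{\mathrm T}=\sum_c\zeta(x^c)\zeta(x^c)^{\mathrm T}.$$

A linear form that vanishes on all $\zeta(x^c)$ thus vanishes on all $\tilde\zeta^c$. In particular each $\tilde\zeta^c$ satisfies (4.1), and we obtain $\tilde x^c\in\{0,1\}^n$ with $A\tilde x^c=Ax^c$. We return any difference $x^c-\tilde x^c$ that satisfies (3.2).

Assume that $H(A'x\mid Ax)\geqslant3$. The input of the reconstruction algorithm is a function of $b:=(Ax^c)_c$ and $\Phi:=[\xi,\xi]$. Given $b$, the vectors $x^c$ are independent. Their mutual informations with $\Phi$ therefore satisfy

$$\sum_c\mathrm I(x^c;\Phi\mid b)\leqslant H(\Phi)=O\big(S^2G^2\log(\kappa G)\big)\leqslant G^3.$$

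For some $c$ the corresponding term is at most 1, and then $H(A'x^c\mid b,\Phi)\geqslant2$.

The variable $A'x^c$ takes at most $2^n$ values. By Fano's inequality, any estimate of it from $b$, $\Phi$ and independent random bits has error probability $P_e$ with $2\leqslant1+nP_e$. Hence, with probability at least $1/n-1/(2n)$, reconstruction succeeds and $A'\tilde x^c\neq A'x^c$.

Repeat the experiment $O(n\log(1/\epsilon))$ times, and answer 'none' if no vector is found. □

We can now prove the main result.

**Theorem 4.2**

1. A reconstruction algorithm exists if and only if NP = RP.
2. Let $\mathscr R$ be the set of unary lists realizable in $\mathbb Z^3$, or the set of those realizable in $\mathbb R^d$ for a fixed $d\geqslant3$. Then $\mathscr R$ is NP-complete under polynomial-time many-one reductions with polynomial advice. In particular, $\mathscr R\in\mathrm{P/poly}$ implies $\mathrm{NP}\subseteq\mathrm{P/poly}$.
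3. For the same sets, $\mathscr R\in\mathrm{coNP}$ implies NP = coNP.

*Proof.* Suppose that a reconstruction algorithm exists. Given a Boolean system of size $k$, run Algorithm 3.2 and answer its polynomially many queries by Lemma 4.1. For small enough $\epsilon$, a frame is returned with probability at least $0.9$. Compute the list (3.6) and run the reconstruction algorithm on it four times, stopping each run at its time bound. Accept if a valid realization is found, and reject in all other cases.

By Theorem 3.5, an unsolvable system is never accepted, and a solvable one is accepted with probability greater than $1/2$. Thus NP = RP. Conversely, finding a lattice realization of a unary list is an NP search problem, so NP = RP yields a reconstruction algorithm.

For the second statement, $\mathscr R\in\mathrm{NP}$ because one can guess lattice coordinates or a distance matrix. Every query admits a vector answer or a justified 'none', so a frame exists for each large $k$. It has polynomial size and does not depend on the system. With the frame as advice, Theorem 3.5 is the required reduction.

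For the third statement, a nondeterministic machine can certify that a system is unsolvable as follows. It guesses the answers in Algorithm 3.2, checks (3.2) for every vector answer and rejects if the algorithm aborts. It then computes (3.6) and guesses and checks a certificate that $\mathcal D\notin\mathscr R$. Some sequence of guesses returns a frame, and every returned frame gives a correct reduction. Hence a coNP-complete problem belongs to NP. □

**Corollary 4.3** The three statements of Theorem 4.2 also hold for finding a solution of (1.2), and for deciding whether one exists, on a periodic cubic cell $(\mathbb Z/S\mathbb Z)^3$. Here $S$ is given in unary and distances are measured between nearest periodic images.

*Proof.* Both problems have polynomial-size solutions that can be checked. Given a list with largest entry $\nu$, choose $S>4\sqrt\nu$ and take the right-hand sides of (1.2) to be the coefficients of the list. A realization in $\mathbb Z^3$ projects to a solution of (1.2).

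Conversely, given a solution of (1.2), fix one occupied site and lift every other occupied site to its nearest image. The lifted points differ by less than $S/2$ in each coordinate, so their Euclidean distances equal their periodic distances. □

## 5. Conclusions

We have shown that complete and exact distance data do not make three-dimensional structure determination tractable in the worst case, unless NP = RP. Under that assumption no penalty, relaxation or other method solves all three-dimensional systems (1.2) in polynomial time. Unless NP = coNP, there is also no polynomial-size, efficiently checkable certificate that covers all infeasible systems.

The exponents in our construction are large, and the result says nothing about the small or typical instances on which numerical methods succeed. We have not obtained a deterministic reduction without advice; an efficient deterministic construction of a frame would supply one. Our counting also needs polynomially more sites than distances. It therefore does not apply in the plane, and we leave the case $d=2$ of (1.1) open.
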